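# GLOBAL ROBUST PERFORMANCE ANALYSIS OF MONOTONE SYSTEMS WITH I.I.D. CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Worst-case analysis over i.i.d. input models in a Kullback-Leibler ball is a non-convex problem. We solve it globally, up to a factor $1+\varepsilon$ in the radius, for systems whose output is monotone in their real-valued inputs. If the baseline has an atom at its largest point, one finite list of models serves all such systems, all horizons and all levels of rarity. We then determine how many black-box simulation runs are needed for a fixed additive accuracy. For a continuous baseline, a fixed radius per input, horizon $n$ and $0\le\varepsilon\le 1/400$, the logarithm of this number has exact order $\varepsilon^{-1}\log(1+\varepsilon n^{1/3})$. The cost is thus polynomial for fixed $\varepsilon>0$ and $\exp(\Theta(n^{1/3}))$ for $\varepsilon=0$, whereas the convex relaxation without the i.i.d. constraint needs $\exp(\Omega(n))$ runs. For arbitrary ambiguity sets on a finite support, we bound the cost from both sides by one-sided Hellinger covering numbers.

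## 1 INTRODUCTION

Robust performance analysis asks how large an expectation or a probability can become when the input model ranges over a neighborhood of a baseline. If the neighborhood is a Kullback-Leibler ball around the joint law of all inputs, the problem is convex. Blanchet, Dolan, and Lam (2014) showed that its value is very pessimistic for rare events, because the worst model destroys the i.i.d. structure of the inputs. Restoring that structure makes the problem non-convex. They solved the resulting problem on the logarithmic scale, as the horizon tends to infinity, for the endpoint of a random walk.

Later work treats more general systems. Lam (2016) expands the optimal value as the radius tends to zero. Ghosh and Lam (2019) analyze a stochastic Frank-Wolfe method, which is a local search. Atar, Chowdhary, and Dupuis (2015) and Atar et al. (2021) obtain bounds at the large deviations scale from Rényi divergence. For Wasserstein balls, Kharitenko et al. (2025) construct convex relaxations whose gap vanishes for concave losses. We know of no earlier polynomial-cost guarantee of global optimality that covers tail probabilities of random walks or queues at a given horizon and radius.

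This paper gives such a guarantee, allowing a factor $1+\varepsilon$ in the radius $\eta$ and assuming only that the output is monotone in the inputs. There are three main results.

1. Suppose that the baseline has mass $g>0$ at its largest point. Then every model in the ball is stochastically dominated by a member of one finite list, which lies in the slightly larger ball. For fixed $\varepsilon$ its size is polynomial in $1/\eta$ and $\log(1/g)$. The list does not depend on the system or the horizon, so it applies to arbitrarily rare events and to steady state (Theorem 2).
2. For any ambiguity set on a finite support, the black-box simulation cost is governed by a covering number in a one-sided Hellinger distance (Theorem 3).
3. For a fixed Kullback-Leibler ball around a continuous baseline, fixed additive accuracy and small $\varepsilon\ge0$, we find the exact order of the logarithm of that cost. The upper bound holds for every baseline (Theorem 4).

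Together with Theorem 1, the last result reverses the usual view of the two formulations. For monotone systems accessed by simulation, the non-convex problem is exponentially cheaper in the worst case than its convex relaxation.

Several tools are borrowed. Comparing likelihood ratios through stop-loss transforms goes back to the theory of majorization and to Blackwell (1953); see Müller and Stoyan (2002). Pessimistic approximations of a single pair of distributions in this order appear in coding theory (Tal and Vardy 2013) and privacy accounting (Doroshenko et al. 2022). Our task is to cover a whole ball. We use the entropy bound for convex functions of Bronshtein (1976), with an interval splitting idea from Dryanov (2009) and Guntuboyina and Sen (2013). Theorem 3 is inspired by the role of Hellinger entropy in estimation (Le Cam 1973).

Section 2 formulates the problem and shows that monotonicity and the i.i.d. constraint are both needed. Section 3 contains the main results and the numerical procedure. Section 4 treats queues and random walks, and shows that polynomial dependence on $1/\varepsilon$ is impossible for random walks unless P = NP.

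## 2 PROBLEM FORMULATION

Let $G$ be a baseline law on $\mathbb R$, let $R(\cdot\|\cdot)$ be the Kullback-Leibler divergence, and put $\mathscr P_\eta=\{H:R(H\|G)\le\eta\}$. Under $P_H$ the inputs $X_1,X_2,\dots$ are i.i.d. with law $H$, and $P_H^n$ is the law of the first $n$. For an output $f(X_1,\dots,X_n)\ge0$, the convex formulation is

$$U_f(\eta)=\sup\{E_Qf:\ R(Q\|P_G^n)\le n\eta\},\tag{1}$$

and the formulation with the i.i.d. constraint is

$$V_f(\eta)=\sup\{E_Hf:\ H\in\mathscr P_\eta\}.\tag{2}$$

All functions are Borel, and we identify events with their indicators. We call $f$ *increasing* if it is nondecreasing in every coordinate. We write $H\preceq H'$ if $H(x,\infty)\le H'(x,\infty)$ for all $x$. By the quantile coupling, this implies $E_Hf\le E_{H'}f$ for increasing $f$, also when $n=\infty$. We will use the standard inequalities

$$E_Qw\le R(Q\|P)+\log E_Pe^w,\qquad Q(B)\log\frac1{P(B)}\le R(Q\|P)+\log2.\tag{3}$$

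To measure simulation cost, suppose that an algorithm knows $G$, $n$ and $\eta$, but not the event $A$. In one *run* it chooses any $x\in\mathbb R^n$ and learns whether $x\in A$. Its choices may be random and adaptive, which covers importance sampling and simulation-based gradient methods.

Fix $\delta\in(0,1/2)$. The algorithm *$\varepsilon$-solves* (2) for a class of events if, for each $A$ in the class, its output lies in

$$[\,V_A(\eta)-\delta,\ V_A((1+\varepsilon)\eta)+\delta\,]$$

with probability at least $2/3$. The definition for (1) is analogous. The case $\varepsilon=0$ is the original problem, and a small positive $\varepsilon$ is natural when $\eta$ is itself an estimate. The cost of an algorithm is the largest number of runs that it can make.

**Theorem 1** Let $G$ be continuous and fix $\eta>0$. There is $c>0$ such that, for all large $n$ and all $\varepsilon\in[0,1]$, at least $e^{cn}$ runs are needed

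(a) to $\varepsilon$-solve (1) for all increasing events;

(b) to $\varepsilon$-solve (2) for all events.

### 2.1 Proof of Theorem 1

Fix $\beta\in(0,1/2-\delta)$ for the rest of the paper. All our bounds from below on the number of runs rest on the following standard argument.

**Lemma 1** Suppose that the worst-case probability of $B$ is at most $\beta$ over the enlarged feasible set, and that of $B'$ is at least $1-\beta$ over the original one. Consider an algorithm that is correct for $B$ and for $B\cup B'$. When applied to $B$, it makes a run in $B'\setminus B$ with probability at least $1/3$.

*Proof.* The output is below $1/2$ with probability at least $2/3$ for $B$, and with probability at most $1/3$ for $B\cup B'$. With common random numbers, the two executions agree until a run falls in $B'\setminus B$. □

For (a), take an upper half-line $E$ with $G(E)=p$. Let $B$ be the event that at least $n/2$ inputs lie in $E$. Then $P_G(B)\le(4p)^{n/2}$, so (3) gives $U_B(2\eta)\le\beta$ if $p$ is a small constant.

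For each index set $S$ of size $s=\lfloor n\eta/\log(1/p)\rfloor$, let $B_S=\{x_i\in E\text{ for all }i\in S\}$. Conditioning $P_G^n$ on $B_S$ shows that $U_{B_S}(\eta)=1$. A point outside $B$ lies in at most a fraction $2^{-s}$ of these events. Averaging Lemma 1 over $S$ shows that $2^s/3$ runs are needed.

For (b), split $\mathbb R$ into $k=\lfloor e^{c'n}\rfloor$ intervals $E_j$ of equal $G$-mass. Let $B=\emptyset$, and let $B_j$ be the event that some input lies in $E_j$. With $p=\eta/(c'n)$, the law $(1-p)G+pG(\cdot|E_j)$ belongs to $\mathscr P_\eta$ by convexity. It gives $B_j$ probability at least $1-e^{-\eta/c'}$, which exceeds $1-\beta$ for small $c'$. Each point lies in at most $n$ of the $B_j$, so $k/(3n)$ runs are needed. □

## 3 OUR MAIN RESULTS

### 3.1 A Universal List of Worst-Case Models

In this subsection $C$ denotes an absolute constant that may change from line to line.

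**Theorem 2** Suppose that the support of $G$ has a largest point, of mass $g>0$, and put $K=\max\{2,\log_2(1/g)\}$. For every $\eta>0$ and $\varepsilon\in(0,1]$ there are $H_1,\dots,H_N\in\mathscr P_{(1+\varepsilon)\eta}$ such that each $H\in\mathscr P_\eta$ satisfies $H\preceq H_j$ for some $j$, and

$$\log N\le \frac C{\sqrt\varepsilon}\log\Big(2+\frac1\eta\Big)+\frac C\varepsilon\log\big(1+\sqrt{\varepsilon K}\big).\tag{4}$$

In particular $N\le(K(2+1/\eta))^{C/\varepsilon}$. For every $n\le\infty$ and every increasing $f\ge0$,

$$V_f(\eta)\le\max_jE_{H_j}f\le V_f((1+\varepsilon)\eta).\tag{5}$$

There is no additive error in (5), so it is informative however small $V_f$ is. For a finite horizon, the enlargement of the radius can be exchanged for a relative error.

**Corollary 1** Let $G$ be as in Theorem 2, $n<\infty$ and $0<\theta\le1$. There is a list in $\mathscr P_\eta$ of size at most
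$$\exp\big\{C\sqrt{n/\theta}\,\big(\sqrt K+\log(2+1/\eta)\big)\big\}$$
that contains, for each increasing $f\ge0$ on $\mathbb R^n$, a model $H$ with $E_Hf\ge e^{-\theta}V_f(\eta)$.

*Proof.* Take $\varepsilon=\theta/n$ and $H_j'=(H_j+\varepsilon G)/(1+\varepsilon)$. Then $H_j'\in\mathscr P_\eta$ by convexity, and $E_{H_j'}f\ge(1+\varepsilon)^{-n}E_{H_j}f$. □

To prove Theorem 2 we pass to coordinates in which the divergence is linear and the order is pointwise. Put $q(u)=G^{-1}(1-u)$. For a probability density $\ell$ on $(0,1)$, let $H_\ell$ be its image under $q$, and let $D(\ell)=\int\ell\log\ell$. Data processing gives $R(H_\ell\|G)\le D(\ell)$. Every $H\ll G$ equals $H_\ell$ for $\ell=(dH/dG)\circ q$, and then equality holds. For $\gamma\ge0$ define

$$\pi_\ell(\gamma)=\int(\ell-\gamma)^+,\qquad s_\ell(\gamma)=\pi_\ell(\gamma)-(1-\gamma)^+ .$$

The function $s_\ell$ vanishes at $0$, is convex and nondecreasing on $[0,1]$, and is convex and nonincreasing on $[1,\infty)$. Taylor's formula for $y\log y$ at $y=1$ gives

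$$D(\ell)=\int_0^\infty s_\ell(\gamma)\,\frac{d\gamma}\gamma .\tag{6}$$

**Lemma 2** (a) If $\tilde\ell$ is nonincreasing and $s_\ell\le s_{\tilde\ell}$, then $H_\ell\preceq H_{\tilde\ell}$. This applies in particular to the nonincreasing rearrangement of $\ell$.

(b) Let $b\ge0$ be a function on $[0,\infty)$ that vanishes for large $\gamma$. There is a density $\ell_b$ with $D(\ell_b)\le\int b\,d\gamma/\gamma$ such that $H_\ell\preceq H_{\ell_b}$ whenever $s_\ell\le b$.

*Proof.* For $u\in(0,1)$ and $\gamma=\tilde\ell(u)$,
$$\int_0^u\ell\le\gamma u+\pi_\ell(\gamma)\le\gamma u+\pi_{\tilde\ell}(\gamma)=\int_0^u\tilde\ell .$$
Since $q$ is nonincreasing, (a) follows.

For (b), let $\pi$ be the greatest convex minorant of $\min\{1,(1-\gamma)^++b(\gamma)\}$. Then $(1-\gamma)^+\le\pi\le1$, and $\pi$ vanishes eventually. Hence $-\pi'$ is the survival function of a nonnegative variable with mean one. Let $\ell_b$ be its nonincreasing version on $(0,1)$, so that $\pi_{\ell_b}=\pi$. If $s_\ell\le b$, then $\pi_\ell$ is a convex minorant of the same function, so $\pi_\ell\le\pi$. Now use (a) and (6). □

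A *code of length* $L$ for a class of functions is a partition into at most $e^L$ cells. Lengths add under successive refinement. The number of nonincreasing sequences with $a$ terms in $\{0,\dots,k\}$ is $\binom{a+k}k$, and

$$\log\binom{a+k}k\le\min\big\{2\sqrt{ak},\ k\log(e(1+a/k))\big\}.\tag{7}$$

The first bound follows from $\binom{a+k}k=\sum_i\binom ai\binom ki\le\sum_i(ak)^i/(i!)^2$.

For functions from $[0,1]$ to $[0,1]$, an *$\alpha$-bracketing* is a code with one function $b$ per cell such that $b\ge\varphi$ and $\int(b-\varphi)\le C\alpha$ for all $\varphi$ in the cell. We use three facts, for $0<\alpha\le1$.

- **(E1)** A code of length $C\alpha^{-1/2}$ determines, within $\alpha$ in the supremum norm, any convex 1-Lipschitz function on $[0,1]$ that is bounded by 1 in absolute value (Bronshtein 1976; Guntuboyina and Sen 2013, Theorem 3.2).
- **(E2)** Monotone functions have an $\alpha$-bracketing of length $C/\alpha$. To obtain it, take $k=\lceil1/\alpha\rceil$ equal intervals and round the supremum on each up to a multiple of $1/k$.
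- **(E3)** Monotone convex functions have an $\alpha$-bracketing of length $C\alpha^{-1/2}$.

To check (E3), note that a nonincreasing convex function has slope at most $2^{j+1}$ in absolute value on $[2^{-j-1},2^{-j}]$. Apply (E1) there with accuracy $\alpha2^{j/2}$, as long as this is at most 1, and put $b=1$ on the remaining interval. Both the errors and the lengths sum geometrically.

The next lemma is the main construction. Its parameter $\sigma$ is needed only for Theorem 4.

**Lemma 3** Let $\eta>0$, $\varepsilon\in(0,1]$, $\sigma\ge0$ and $K\ge2$. Put $\varepsilon_T=\min\{1,\varepsilon+\sigma\sqrt T\}$, where $T$ runs over the powers $1,2,4,\dots$ smaller than $K$. There is a list of densities whose size has logarithm at most

$$\frac C{\sqrt\varepsilon}\log\Big(2+\frac1\eta\Big)+C\sum_T\min\Big\{\frac1{\varepsilon_T},\sqrt{\frac T{\varepsilon_T}}\Big\},\tag{8}$$

with the following property. For every density $\ell\le2^K$ with $D(\ell)\le\eta$, some member $\tilde\ell$ satisfies $H_\ell\preceq H_{\tilde\ell}$ and

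$$D(\tilde\ell)\le D(\ell)+C_0\varepsilon\eta+C_0\sigma\int\ell\,(\log_2^+\ell)^{3/2}.\tag{9}$$

Here $C_0\ge1$ is an absolute constant.

*Proof.* By Lemma 2 and (6), it suffices to find a code of length (8) that determines a majorant $b$ of $s=s_\ell$ with a small error $\int(b-s)\,d\gamma/\gamma$.

Let $J\ge1$ be the least integer with $2^{-J}\le\sqrt\eta$. Cut $[1/2,2]$ into *central blocks* at $1$ and at the points $1\pm2^{-j}$, $1\le j\le J$. The *high blocks* are the intervals $[2^T,2^{2T}]$. Beyond them $s=0$, and we put $b=0$. For a block $I$ write $|I|=\int_Id\gamma/\gamma$.

*Amplitudes.* We claim that $\sum_I|I|\max_Is\le C\eta$. The two blocks touching $1$ contribute at most $C\eta$, since $s(1)\le\sqrt\eta$ by Pinsker's inequality. Every other block $I$ has a neighbor $I'$ on the side of $1$ with $|I|\le C|I'|$, and $s\ge\max_Is$ on $I'$. The claim now follows from (6).

Record, for each block, the least number $a_I\ge\max_Is$ of the form $2^i\varepsilon\eta/K$ with $i\ge0$ an integer. These numbers form two monotone sequences, and $s\le1$. So this takes length $C\log(2+K+K/(\varepsilon\eta))$. That length is absorbed in (8), because each term of the sum there is at least 1. As $\sum_I|I|\le CK$, we also have $\sum_I|I|a_I\le C\eta$.

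*Central blocks.* Apply (E3) with $\alpha=\varepsilon$ to $s/a_I$ on each block. The total length is $CJ\varepsilon^{-1/2}$, and the total error is $C\varepsilon\eta$.

*The interval $(0,1/2]$.* By (6), $s(1/2)\log2\le\eta$, so convexity gives $s(\gamma)\le3\eta\gamma$ here. On $[2^{-j-1},2^{-j}]$ apply (E3) to $s/(3\eta2^{-j})$ with $\alpha=\varepsilon2^{j/2}$, as long as $\alpha\le1$. Put $b=3\eta\gamma$ on the rest. The total length is $C\varepsilon^{-1/2}$, and the total error is $C\varepsilon\eta$.

*High blocks.* On $I=[2^T,2^{2T}]$, applying (E2) in the variable $\log\gamma$ gives error $C\varepsilon_TTa_I$ with length $C/\varepsilon_T$.

If $T\le1/\varepsilon_T$ we use a shorter code. Record the integers $\lceil s(2^i)/(\varepsilon_Ta_I)\rceil$ for $T\le i\le2T$. By (7) this takes length $C\sqrt{T/\varepsilon_T}$. Their successive drops $d_i$ have sum at most $2/\varepsilon_T$. On $[2^i,2^{i+1}]$ the function $s$ lies in a known range of width $(d_i+1)\varepsilon_Ta_I$. Apply (E3) there with $\alpha=1/(d_i+1)$. The total error on $I$ is again $C\varepsilon_TTa_I$. By the Cauchy-Schwarz inequality, the added length is $C\sum_i\sqrt{d_i+1}\le C\sqrt{T/\varepsilon_T}$.

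Finally, $a_I\le2s(2^T)+\varepsilon\eta/K$, so the high blocks have total error at most $C\varepsilon\eta+C\sigma\sum_TT^{3/2}s(2^T)$. Since $s(2^T)\le\int\ell\,1\{\log_2\ell>T\}$, the last sum is at most $C\int\ell(\log_2^+\ell)^{3/2}$. □

*Proof of Theorem 2.* By Lemma 2(a), each $H\in\mathscr P_\eta$ is dominated by some $H_\ell$ with $\ell$ nonincreasing and $D(\ell)\le\eta$. The map $q$ is constant on $(0,g)$. Averaging $\ell$ over this interval leaves $H_\ell$ unchanged, does not increase $D$, and gives $\ell\le1/g\le2^K$.

Apply Lemma 3 with $\sigma=0$ and accuracy $\varepsilon/C_0$, and discard the members with $D>(1+\varepsilon)\eta$. The sum in (8) is at most $C\sqrt{K/\varepsilon}$ if $\varepsilon K\le1$, and at most $C\varepsilon^{-1}(1+\log(\varepsilon K))$ otherwise. This proves (4). Inequality (5) follows from domination and feasibility. □

### 3.2 A Covering Number Characterization

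Could an adaptive search do much better than a list? We answer this for any ambiguity set, convex or not, on a finite support. Let $h$ be the Hellinger distance, with $h(H,H')^2=\int(\sqrt{dH}-\sqrt{dH'})^2$, and define its one-sided version

$$\rho(H,H')=\inf\{h(J,H'):\ H\preceq J\}.$$

Clearly $\rho\le h$, and $\rho(H,H')=0$ if $H\preceq H'$.

The triangle inequality also holds. Suppose that $H\preceq J$ and $H'\preceq J'$. Take a Markov kernel that only moves points upward and maps $H'$ to $J'$. It maps $J$ to some $J''\succeq H$ with $h(J'',J')\le h(J,H')$. Hence $\rho(H,H'')\le h(J,H')+h(J',H'')$, and we take infima.

The total variation distance between $P_J^n$ and $P_{H'}^n$ is at most $\sqrt n\,h(J,H')$. Therefore

$$E_Hf\le E_{H'}f+\sqrt n\,\rho(H,H')\qquad\text{for increasing }f:\mathbb R^n\to[0,1].\tag{10}$$

For a set $\mathscr P$ of laws, define the fractional covering number $N(\mathscr P,r)$ as follows. It is the infimum of all $N\ge1$ for which some finitely supported distribution on $\mathscr P$ gives mass at least $1/N$ to $\{H':\rho(H,H')\le r\}$, for every $H\in\mathscr P$.

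**Theorem 3** Let $\mathscr P$ be any nonempty set of laws on a finite set $\mathscr X\subset\mathbb R$. Let $M$ be the least number of runs that suffices to estimate $\sup_{H\in\mathscr P}P_H(A)$ within $\delta$, with probability at least $2/3$, for every increasing $A\subset\mathscr X^n$. Then, for $n\ge n_0(\delta)$,

$$\frac13N\Big(\mathscr P,3\sqrt{\frac{\log n}n}\Big)\le M\le\frac C{\delta^2}N_*\log(2N_*),\qquad N_*=N\Big(\mathscr P,\frac\delta{2\sqrt n}\Big).$$

Neither $n_0$ nor the absolute constant $C$ depends on $\mathscr X$ or $\mathscr P$.

*Proof.* Draw $\lceil4N_*\rceil$ models from a distribution that is admissible for $2N_*$. Fix a model $H$ that is optimal within $\delta/4$. With probability at least $1-e^{-2}>5/6$, some drawn $H'$ has $\rho(H,H')\le\delta/(2\sqrt n)$. Estimate the probability of $A$ under each drawn model from $C\delta^{-2}\log(2N_*)$ runs. By Hoeffding's inequality, all errors are at most $\delta/4$ with probability at least $5/6$. By (10), the largest estimate is then within $\delta$ of the optimum.

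For the lower bound we use a theorem of Groeneboom and Pyke (1983). If $\hat c$ is the slope of the least concave majorant of the empirical distribution function of $n$ uniform variables, then $(n\int_0^1(\hat c-1)^2-\log n)/\sqrt{3\log n}$ converges in law to a standard normal. By reflection the same holds for the greatest convex minorant.

Put $r=\sqrt{2\log n/n}$. With probability tending to one, the uniform empirical law therefore lies, in the order $\preceq$, between two laws within Hellinger distance $r$ of the uniform law. Write $\hat x$ for the empirical law of $x\in\mathscr X^n$. Applying $H^{-1}$ gives, for all $n\ge n_0$ and all $H$,

$$P_H\big(\rho(\hat X,H)\le r\text{ and }\rho(H,\hat X)\le r\big)\ge1-\beta .$$

Define
$$B=\{x:\rho(\hat x,H')>r\text{ for all }H'\in\mathscr P\},\qquad B_H=\{x:\rho(H,\hat x)\le r\}.$$
These events are increasing by the triangle inequality. For each $H\in\mathscr P$ they satisfy the hypotheses of Lemma 1.

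Apply an optimal algorithm to $B$, padded to exactly $M$ runs, and select one run $x$ uniformly at random. If $x\notin B$, assign to it a fixed $H'\in\mathscr P$ with $\rho(\hat x,H')\le r$. Otherwise assign an arbitrary fixed member. For each $H\in\mathscr P$ we have $x\in B_H\setminus B$ with probability at least $1/(3M)$, and then $\rho(H,H')\le2r$. Thus $N(\mathscr P,2r)\le3M$. □

### 3.3 The Simulation Cost for Kullback-Leibler Balls

Let $M_n(\varepsilon)$ be the least number of runs needed to $\varepsilon$-solve (2) for all increasing events. Put

$$L_n(\varepsilon)=\varepsilon^{-1}\log(1+\varepsilon n^{1/3}),\qquad L_n(0)=n^{1/3}.$$

In this subsection constants may depend on $\eta$ and $\delta$, but on nothing else.

**Theorem 4** Fix $\eta>0$ and $\delta\in(0,1/2)$. There are $c,C,n_0>0$ such that, for $n\ge n_0$:

(a) $\log M_n(\varepsilon)\le CL_n(\varepsilon)$ for every $G$ and every $\varepsilon\in[0,1]$;

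(b) $\log M_n(\varepsilon)\ge cL_n(\varepsilon)$ for every continuous $G$ and every $\varepsilon\in[0,1/400]$.

When $\varepsilon=0$ there is no spare radius to pay for a bracket. For that case we choose representatives inside the ball.

**Lemma 4** For every $G$ and every large integer $m$, there is a list of at most $e^{Cm}$ members of $\mathscr P_\eta$ such that each $H\in\mathscr P_\eta$ has $\rho(H,H')\le Cm^{-3/2}$ for some member $H'$.

*Proof.* By Lemma 2(a) it suffices to treat $H=H_\ell$ with $\ell$ nonincreasing and $D(\ell)\le\eta$. Then $F(u)=\int_0^u\ell$ is concave, and (3) gives $F(u)\le C/\log(1/u)$. Define

$$\Delta(y)=m^{-2}\min\{(my)^{2/3},(my)^{1/3}\},\qquad\Phi(y)=\int_0^y\frac{dz}{\Delta(z)}\asymp m\max\{(my)^{1/3},(my)^{2/3}\}.$$

We construct a code of length $Cm$ such that any two functions $F,\tilde F$ in one cell satisfy

$$F\le\tilde F+C(1-\tilde F)\Delta(\tilde F)+Cm^{-3}.\tag{11}$$

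*Step 1: the region $\tilde F\le1/2$.* Record $k_j=\lfloor\Phi(F(2^{-j}))\rfloor$ for $0\le j\le m^3+1$, and put $d_j=k_j-k_{j+1}$. Let $I_j=[2^{-j-1},2^{-j}]$, and consider $j<m^3$. If $d_j=0$, then $\Phi(F)$ is already known within 1 on $I_j$.

If $d_j\ge1$, then $k_j\ge1$. So $k_j$ determines $y=F(2^{-j})$ up to a constant factor, and hence within $C\Delta(y)$. By concavity $y/4\le F\le y$ on $I_{j+1}\cup I_j$, so $\Delta(F)\asymp\Delta(y)$ there. The rise of $F$ over $I_{j+1}$ is at most $(d_{j+1}+1)\Delta(y)$, and by concavity this controls the slope on $I_j$. Thus (E1) determines $F$ on $I_j$ within $\Delta(y)$, with a further length of $C\sqrt{d_{j+1}+1}\le C(\sqrt{d_{j+1}}+\sqrt{d_j})$.

To sum the lengths, group the indices into ranges $T\le j\le2T$, with $T$ a power of two, and put $j=0$ in the first range. In each range,
$$k_j\le\bar k_T:=Cm\max\{(m/T)^{1/3},(m/T)^{2/3}\},\qquad\sum_j\sqrt{d_j}\le C\min\big\{\bar k_T,\sqrt{T\bar k_T}\big\}.$$
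Together with (7), this bounds the length used by the range by
$$Cm(T/m)^{1/6}\quad\text{if }T\le m,\qquad Cm(m/T)^{1/3}\log(2T/m)\quad\text{if }T>m.$$
The sum over $T$ is at most $Cm$.

Within a cell we now have $|\Phi(F)-\Phi(\tilde F)|\le C$ on $[2^{-m^3},1]$. Where $\Phi(\tilde F)\ge1$, this gives $F\le C\tilde F$, and hence $F\le\tilde F+C\Delta(\tilde F)$. Where $\Phi(\tilde F)<1$, it gives $F\le Cm^{-4}$. Also $F\le Cm^{-3}$ on $[0,2^{-m^3}]$. So (11) holds wherever $\tilde F\le1/2$.

*Step 2: the region $\tilde F>1/2$.* By (3) this region lies in $[u_0,1]$, where $u_0=e^{-2\eta}/4$. On that interval $1-F$ is convex, nonincreasing and $C$-Lipschitz. Let $W$ be its linear interpolation on $m^3$ equal intervals, which changes it by at most $Cm^{-3}$.

Consider the grid intervals at whose left endpoint $W\ge m^{-3}$. On these $|W'|\ge m^{-3}$, because $W$ is convex and $W(1)=0$. By monotonicity they form $O(\log m)$ consecutive groups, in each of which the left endpoint values stay in one dyadic range $[z,2z)$ and the slopes stay in one dyadic range. Recording the groups and the values $z$ takes length $O(\log^2m)$.

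On a group rescaled to unit length, $W$ is bounded by $2z$ and is $4z$-Lipschitz. So (E1) determines it within $Czm^{-5/3}$ with length $Cm^{5/6}$. The total length is $o(m)$. We have $z\le W+Cm^{-3}$ on each group and $W<m^{-3}$ outside the groups. Hence, within a cell,
$$|F-\tilde F|\le Cm^{-5/3}(1-\tilde F)+Cm^{-3}\quad\text{on }[u_0,1].$$
Since $\Delta(y)\asymp m^{-5/3}$ for $y\ge1/2$, this completes the proof of (11).

*Step 3: from (11) to $\rho$.* For large $m$, the function $\Gamma(y)=y+C(1-y)\Delta(y)$ is a distribution function on $[0,1]$. Direct integration gives
$$\int_0^1(\Gamma'-1)^2\le C\int_0^1(\Delta^2+\Delta'^2)\le Cm^{-3}.$$
By data processing, $F_1=\Gamma\circ\tilde F$ satisfies $h(F_1,\tilde F)\le Cm^{-3/2}$.

By (11), $F\le F_1+a$ with $a=Cm^{-3}$. The distribution function $F_2=\min\{1,F_1+\min(F,a)\}$ satisfies $F_2\ge F$, and it is within $a$ of $F_1$ in total variation. So $h(F_2,\tilde F)\le Cm^{-3/2}$. Taking images under $q$ gives $\rho(H_\ell,H_{\tilde\ell})\le Cm^{-3/2}$. Choose one representative from each cell. □

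*Proof of Theorem 4(a).* It suffices to find a list of size $e^{CL_n(\varepsilon)}$ in $\mathscr P_{(1+\varepsilon)\eta}$ such that each $H\in\mathscr P_\eta$ has $\rho(H,H')\le\delta/(2\sqrt n)$ for some member $H'$. We then simulate each member, as in Theorem 3. For $\varepsilon\le n^{-1/3}$, use Lemma 4 with $m\asymp n^{1/3}$.

Let $\varepsilon>n^{-1/3}$, and put $\sigma=c_0/\sqrt n$. Given $\ell$ with $D(\ell)\le\eta$, we thin its large values by setting
$$\omega=\min\Big\{1,5C_0\sigma\sqrt{\log_2^+\ell}\Big\},\qquad\mu=\int\ell\omega,\qquad\ell_1=\frac{\ell(1-\omega)}{1-\mu}.$$
Since $\int\ell\log^+\ell\le\eta+1$, we have $\int\ell\omega^2\le C\sigma^2$. So $\mu\le C\sigma$ and $h(H_\ell,H_{\ell_1})\le C\sigma$, which is at most $\delta/(2\sqrt n)$ if $c_0$ is small.

For large $n$ we have $\ell_1\le2\ell$, and $\ell_1\le2^K$ with $K=1+\sigma^{-2}$. From $\ell_1\le\ell/(1-\mu)$ we obtain
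$$D(\ell_1)\le\eta+C\sigma-\int\ell\,\omega\log\ell\le\eta+C\sigma-(5\log2)\,C_0\sigma Y,\qquad Y=\int_{\omega<1}\ell(\log_2^+\ell)^{3/2}.$$
Also $\int\ell_1(\log_2^+\ell_1)^{3/2}\le2\sqrt2\,(1+Y)$, and $2\sqrt2<5\log2$. The saving from thinning therefore pays for the last term of (9), up to $C\sigma$.

Apply Lemma 3 with radius $2\eta$ and accuracy $\varepsilon/(4C_0)$. It gives $H_{\tilde\ell}\succeq H_{\ell_1}$ with $D(\tilde\ell)\le\eta+\varepsilon\eta/2+C\sigma\le(1+\varepsilon)\eta$ for large $n$. Discard the members that violate this bound.

It remains to evaluate (8). The terms with $T\le1/\varepsilon$ sum to $O(1/\varepsilon)$. There are $O(1+\log(n\varepsilon^3))$ terms with $1/\varepsilon<T\le n\varepsilon^2$, and each is $O(1/\varepsilon)$. Each remaining term is $O(\sqrt{n/T})$, and these sum to $O(1/\varepsilon)$. The total is $O(L_n(\varepsilon))$. □

*Proof of Theorem 4(b).* Put
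$$\kappa=\max\{400\varepsilon,C_1n^{-1/3}\}\le1,\qquad t_i=\frac{800(1+\eta)}\kappa(1+\kappa)^i,\qquad\tau=c_1\kappa^2n.$$
We choose $c_1$ small below, and then $C_1$ large. Let $m$ be the largest even integer with $t_m\le\tau$. Then $m\ge c\kappa^{-1}\log(\kappa^3n)\ge c'L_n(\varepsilon)$, and $m\to\infty$ uniformly in $\varepsilon$. Set
$$a=\eta\Big(1-\frac1{t_0}\Big),\qquad r=\frac{\kappa\eta}{200},\qquad p_i=\frac\xi{(m+1)t_i},\qquad\lambda=p_i(t_i-t_{i-1})=\frac{\kappa\xi}{(1+\kappa)(m+1)},$$
where $\xi$ is defined by $\xi+\lambda m/2=a$. Then $\eta/2\le\xi\le\eta$, $\lambda m\ge\kappa\eta/6$, and $\sum_{i=0}^mp_i\le\eta/t_0<1$.

Split an upper half-line into consecutive intervals $E_0<\dots<E_m$ with $G(E_i)=p_ie^{-t_i}$. Let $w=t_i$ on $E_i$ and $w=0$ below $E_0$. By (3),

$$E_Hw\le(1+\varepsilon)\eta+\eta/t_0\le a+r\qquad\text{for all }H\in\mathscr P_{(1+\varepsilon)\eta}.\tag{12}$$

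For $S\subset\{1,\dots,m\}$ of size $m/2$, define $H_S$ as follows. Put mass $p_i$ on each $E_i$ and the rest below $E_0$. Then, for each $i\in S$, move mass $p_i$ from $E_{i-1}$ to $E_i$. Within each piece use the conditional law of $G$. We have $E_{H_S}w=a$ and $0\le H_S(E_i)\le2p_i$. The piece below $E_0$ contributes a nonpositive amount to the divergence, so
$$R(H_S\|G)\le a+(\log2)\sum_ip_i\le\eta.$$

The Varshamov-Gilbert lemma gives $e^{d/8}$ binary strings of length $d$ at mutual distance at least $d/4$ (Massart 2007, Lemma 4.7). Take $d=m/2$, and let each string select one element of every pair $\{2i-1,2i\}$. This gives $e^{m/16}$ sets $S$ with $|S'\setminus S|\ge m/8$ for $S\ne S'$. Their tail functions $\Psi_S(t)=H_S(w>t)$ satisfy

$$\int_0^\infty\max(\Psi_S,\Psi_{S'})\,dt=a+\lambda|S'\setminus S|\ge a+\frac{\kappa\eta}{48}>a+4r.\tag{13}$$

For $x\in\mathbb R^n$, let $\Psi_x(t)$ be the fraction of coordinates with $w(x_k)>t$. Consider the increasing events
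$$B=\Big\{\int_0^\infty\Psi_x\,dt>a+2r\Big\}=\Big\{\frac1n\sum_kw(x_k)>a+2r\Big\},\qquad B_S=\Big\{\int_0^\infty(\Psi_S-\Psi_x)^+dt\le r\Big\}.$$
Since $0\le w\le\tau$, Chebyshev's inequality and (12) give $P_H(B)\le2\eta\tau/(nr^2)$ on $\mathscr P_{(1+\varepsilon)\eta}$. The Markov and Cauchy-Schwarz inequalities give
$$P_{H_S}(B_S^c)\le\frac1r\int_0^\tau\sqrt{\Psi_S(t)/n}\,dt\le\frac1r\sqrt{\frac{\eta\tau}n}.$$
Both bounds are at most $\beta$ if $c_1$ is small.

A point of $(B_S\cap B_{S'})\setminus B$ would force the integral in (13) to be at most $a+4r$. So the sets $B_S\setminus B$ are disjoint, and Lemma 1 gives $M_n(\varepsilon)\ge e^{m/16}/3$. □

This construction also shows that Theorem 2 is sharp in two respects. Fix $0<\varepsilon\le1/400$, take $\kappa=400\varepsilon$, and let $\tau\to\infty$. By (12) and (13), a member of $\mathscr P_{(1+\varepsilon)\eta}$ dominates at most one $H_S$. First, no finite dominating list exists for a continuous baseline, so the atom cannot simply be dropped. Second, take the law of $w$ under $G$ as the baseline. It has finite support and $K\asymp\tau$, and every dominating list has at least $e^{m/16}\ge K^{c/\varepsilon}$ members.

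### 3.4 Numerical Procedure

For fixed $\varepsilon$ there is no need to enumerate convex functions. If (E2) replaces (E3) in Lemma 3, and is used on every high block, then each code is a collection of monotone integer sequences. There are at most $(K(2+1/\eta))^{C/\varepsilon}$ codes, and each majorant $b$ is piecewise linear.

**Procedure:** For each code at accuracy $\varepsilon/C_0$, do the following.

1. Form $b$ and compute the greatest convex minorant of $\min\{1,(1-\gamma)^++b(\gamma)\}$.
2. List its kinks $\gamma_1>\gamma_2>\dots>0$ and the corresponding slope increments $u_1,u_2,\dots$. Let $\ell$ take the values $\gamma_i$ on consecutive intervals of lengths $u_i$, and the value zero afterwards.
3. Discard the code if $\sum_iu_i\gamma_i\log\gamma_i>(1+\varepsilon)\eta$.
4. Define $H(x,\infty)=\int_0^{G(x,\infty)}\ell$ and evaluate $E_Hf$.

The largest value found satisfies (5). Only the evaluation in Step 4 involves the system. It is an ordinary computation under one known i.i.d. model, and for a rare event it still requires a suitable recursion or estimator. We have not optimized the constants or tested the procedure numerically.

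## 4 EXAMPLES

**Queues.** Suppose that a system has $k$ independent input streams, each with its own ball around a finitely supported baseline. Suppose also that the output is increasing or decreasing in each stream. Reflect the decreasing streams and take the product of the $k$ lists. Coupling the streams separately gives (5), with each radius enlarged by the factor $1+\varepsilon$. This covers transient and steady-state waiting-time tails of the first-come first-served $GI/GI/s$ queue, by monotonicity of the Lindley and Kiefer-Wolfowitz recursions. It also covers completion times in tandem and fork-join networks.

**Random walks.** Let $G$ be supported on the integers in $[-W,W]$, and let $A=\{X_1+\dots+X_n\ge t\}$, as in the experiments of Blanchet, Dolan, and Lam (2014). Step 4 is then a convolution. For fixed $\varepsilon$, the procedure returns a number in $[V_A(\eta),V_A((1+\varepsilon)\eta)]$ after a number of elementary real operations that is polynomial in $n$, $W$, $K$ and $1/\eta$. The dependence on $1/\varepsilon$ cannot also be made polynomial unless P = NP.

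**Theorem 5** Computing a number in $[V_A(\eta),V_A((1+\varepsilon)\eta)]$ is NP-hard for $n=3$, even when $G$ has rational weights and $W$, $K$, $1/\eta$ and $1/\varepsilon$ are polynomial in the input length.

*Proof.* Take a graph on $k$ vertices with adjacency matrix $(a_{ij})$ and clique number $\omega$. The maximum of $\sum_{i,j}a_{ij}y_iy_j$ over probability vectors $y$ is $1-1/\omega$ (Motzkin and Straus 1965).

Let $c_1<\dots<c_k$ be the first $k$ primes, and put
$$b=c_k^2,\qquad x_i=\lfloor3b\log_2c_i\rfloor,\qquad w_{ij}=\frac{c_ic_j}{2b}\Big(1+\frac{a_{ij}}{2b}\Big)\in(0,1).$$
Distinct unordered pairs have distinct products $c_ic_j$. Both $x_i+x_j$ and $w_{ij}$ are strictly ordered in the same way as these products. So there is an integer variable $Z\in[-2x_k-1,0]$ with $P(Z\ge-x_i-x_j)=w_{ij}$ for all $i,j$.

Let $z\ge k$ be a large integer, and put $L=x_k+1$, $t=2L$ and $\eta=\varepsilon=1/z$. Let $G$ have mass $g_i=2^{-zc_i}$ at $L+x_i$, with the remaining mass distributed as $Z$. The event $A$ requires at least two positive inputs.

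Take $H\in\mathscr P_{(1+\varepsilon)\eta}$ with masses $p_i$ at $L+x_i$, and put $y_i=z^2c_ip_i\log2$. Apply the first inequality of (3) to the function that equals $\log(1/g_i)-3\log z$ at $L+x_i$ and zero elsewhere. This gives $\sum_iy_i\le1+O(\log z/z)$. Conversely, every probability vector $y$ is attained in $\mathscr P_\eta$, by distributing the remaining mass as $Z$. Indeed, the divergence is then at most $\sum_ip_i\log(1/g_i)=\eta$, because $\sum_ip_i\ge\sum_ig_i$.

By Pinsker's inequality, $P_H(A)=3\sum_{i,j}p_ip_j(w_{ij}+O(z^{-1/2}))$, where the error includes the case of three positive inputs. Hence both $V_A(\eta)$ and $V_A((1+\varepsilon)\eta)$ equal
$$\frac3{2bz^4\log^22}\Big(1+\frac{1-1/\omega}{2b}+O(bz^{-1/2})\Big).$$
If $z$ is a large constant multiple of $b^4k^4$, any number between them determines $\omega$. □
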